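\documentclass[aps,prl,onecolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{{\rm sign}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\d}{{\rm d}}
\newcommand{\stat}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Weighted Communities from Prior Information:\\
the Minimum Bisection Threshold at Large Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Does a node belong with its many light links or with its few heavy ones?
It has been proposed to decide this by revealing a fraction $\rho$ of the
cluster labels and reading off the sign of the magnetization of the
minimum bisection. We compute this magnetization rigorously for the
planted bisection graph with bounded, continuously distributed weights.
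The result holds for each fixed $0<\rho<1$, when first the size and then
the connectivity diverge, and the mean intra- and inter-cluster weights
per node differ by a bounded amount. For $\alpha$ links of weight close to
$J$ against $\gamma$ links of weight close to $K$, the sign changes near
$J(\alpha-c/6)=K(\gamma-c/6)$. The constant $c(\rho)$ is given by the
zero-temperature Parisi solution. It strictly exceeds its
replica-symmetric value $1$, also in the subsequent limit $\rho\to0$.
Thus light links win at equal cumulative weight. For general weight
distributions the resulting definition of a community is not transitive.
\end{abstract}

\maketitle

In an unweighted network, a community is a set of nodes with more links
inside than outside. Weights make this notion ambiguous. The usual remedy
is to add them up \cite{newman}, so that one heavy link is worth the same
as several light links of equal total weight.

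Allahverdyan, Ver Steeg and Galstyan \cite{avg} proposed an operational
alternative: freeze a small fraction of the nodes to their true clusters,
take the minimum bisection, and call the clusters communities if the other
nodes are classified better than at random. Their cavity calculation
indicated that many light links can then beat a larger total weight of
heavy links. It assumed replica symmetry, in the expectation that
thresholds are insensitive to this assumption. But near the balance of
weights the minimum bisection is a spin glass ground state, and no
symmetry fixes the position of its threshold.

Much has since been learned about community detection with prior
information \cite{toy,zmz,kms,mx,yp}, largely for Bayes-optimal inference.
That theory does not decide the present question, because a Bayesian
observer uses a weight as evidence about the type of a link and has no
preference for small cuts. For the minimum bisection itself, there are
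sufficient conditions for detection with weights \cite{lmx}, and a formula
for the cut at strong signal \cite{cocks}. At large connectivity $d$, the
cut per node is known up to $o(\sqrt d)$ \cite{dms,sen}. The effect
proposed in \cite{avg} is far below this precision. It concerns a
magnetization of order $d^{-1/2}$, and differences of order $d^{-1/2}$ in
the cut per node. Corrections of such small order have been studied by the
replica method \cite{pt}.

The purpose of this Letter is to locate the weighted threshold for the
exact minimum bisection at large connectivity. We find that the effect of
\cite{avg} is real, that replica symmetry breaking strictly enlarges it,
and that it survives when $\rho\to0$ is taken last. We also show that the
resulting definition cannot be reduced to comparing a score of the internal
links with a score of the external ones. The proof rests on the
observation that the frozen nodes exert a smooth random field on every
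other node. This field permits a third-order expansion in the weights even
at zero temperature.

{\em Model}: There are two clusters of $N$ nodes, with labels
$\sigma_i=\pm1$. Pairs are linked independently, with probability
$\alpha/N$ within a cluster and $\gamma/N$ across. The links carry
independent weights, with law $P_+$ within a cluster and $P_-$ across. We
assume that $P_\pm$ are fixed, are supported in a bounded subset of
$(0,\infty)$, and have densities. Their moments are denoted $w_k^\pm$.

The labels of $\lfloor\rho N\rfloor$ random nodes in each cluster are
known. A {\em ground state} is a spin configuration $s$ that minimizes the
weight of the cut, subject to $\sum_is_i=0$ and to $s_i=\sigma_i$ on the
known nodes. Its magnetization $m$ is the average of $\sigma_is_i$ over
the other nodes, so that a fraction $(1-m)/2$ of these is misclassified.
Put
\begin{equation}
\Delta=\alpha w_1^+-\gamma w_1^-,\qquad
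S^2=\alpha w_2^++\gamma w_2^-,\qquad
\tau=\frac{w_3^+/w_1^+-w_3^-/w_1^-}{w_2^+/w_1^++w_2^-/w_1^-}.
\end{equation}
The balance of weights is $\Delta=0$.

The answer involves the Sherrington--Kirkpatrick (SK) model in a random
field. Let $v=1-\rho$, and let $\varphi$ be the centered Gaussian density
of variance $\rho$. For an integrable nondecreasing function
$y:[0,1)\to[0,\infty)$, define
\begin{gather}
\Phi_q+\frac v2\left(\Phi_{xx}+y(q)\Phi_x^2\right)=0,\qquad \Phi(1,x)=|x|,
\label{pde}\\
\Psi(x)=\int\Phi(0,x+h)\varphi(h)\,\d h,\qquad
{\cal P}(y)=\Psi(0)-\frac v2\int_0^1q\,y(q)\,\d q .
\end{gather}
For $\rho=0$ we take $\Psi=\Phi(0,\cdot)$. The Parisi functional ${\cal P}$
has a unique minimizer $y_\rho$. At this minimizer set
\begin{equation}
\chi(\rho)=\Psi''(0)>0,\qquad c(\rho)=-\Psi''''(0)/\Psi''(0).
\end{equation}

\stat{Theorem 1}{Fix $P_\pm$ as above, $0<\rho<1$, and $\Delta_0,\eta>0$.
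There is $S_0$ with the following property. If $S\ge S_0$ and
$|\Delta|\le\Delta_0$, then with probability tending to one as
$N\to\infty$, every ground state satisfies
\begin{equation}
\left|\,S\,m-\rho\,\chi(\rho)\left(\Delta-\frac{c(\rho)\,\tau}{6}\right)\right|<\eta .
\label{main}
\end{equation}}

\stat{Theorem 2}{For $0<\rho<1$ one has $1<c(\rho)\le1/\rho$. Moreover,
\begin{equation}
\lim_{\rho\to0}c(\rho)=c(0)=\sqrt{2y_0'(0)}>1,
\end{equation}
where $y_0$ is the zero-temperature order parameter of the SK model in zero
field.}

For example, let the weights be distributed as $JX$ and $KX$, where
$\E X=1$. Then $\tau=(J-K)\E X^3/\E X^2$. As $X$ concentrates at $1$, the
threshold given by (\ref{main}) becomes
\begin{equation}
J\left(\alpha-\frac{c}{6}\right)=K\left(\gamma-\frac{c}{6}\right).
\label{rule}
\end{equation}
The replica-symmetric ansatz is $y\equiv0$, and it gives $c=1$.

{\it The Parisi solution.}
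We use the following known facts \cite{ac,chl,ams}. They are stated there
for a constant field. Averaging over a Gaussian field, which is the
one-spin term in the Parisi formula \cite{book}, leaves the proofs
unchanged. Regard $v$ and $\rho$ as independent variables. Then
$e(v,\rho)=\min{\cal P}$ is the limiting maximal energy per spin of the SK
model with $n$ spins, couplings of variance $v/n$ and fields of variance
$\rho$. The function $\Phi$ is even, convex and $1$-Lipschitz in $x$. Its
higher $x$-derivatives are bounded away from $q=1$. With $B$ a Brownian
motion,
\begin{equation}
\Phi(q,x)=\sup_{|\omega|\le1}\E\left[\Big|x+v\int_q^1y\omega+\sqrt v(B_1-B_q)\Big|
-\frac v2\int_q^1y\omega^2\right],
\label{control}
\end{equation}
where $\omega$ is adapted. Let $\d X=vy\Phi_x\d q+\sqrt v\,\d B$ with
$X_0\sim\varphi$. Then $L_q=\Phi_x(q,X_q)$ is a martingale. With
$\Gamma(q)=\E L_q^2$, the first variation of ${\cal P}$ is
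$\frac v2\int(\Gamma-q)\,\delta y$.

Taking $\omega=\sgn\,x$ in (\ref{control}) for a lower bound, and using the
triangle inequality for an upper bound, gives
\begin{equation}
0\le\Phi(q,x)-|x|-\frac v2\int_q^1y\le\sqrt{v(1-q)}.
\label{sandwich}
\end{equation}
By (\ref{control}), the middle expression tends to zero as $|x|\to\infty$.
Also, $\Phi$ is Lipschitz in $y\in L^1$ and in its terminal value. Applying
(\ref{sandwich}) with $q$ near $1$ therefore gives a stability property.
If the $y_k$ are nondecreasing, are bounded in $L^1$ and converge a.e.\ to
$y$, and if the terminal values converge uniformly to $|x|$, then
\begin{equation}
\Phi_k(0,\cdot)-\frac v2\int_0^1y_k\ \longrightarrow\ \Phi(0,\cdot)-\frac v2\int_0^1y
\qquad\text{uniformly}.
\label{stable}
\end{equation}
The same holds if $v$ varies and converges.

The next lemma is close to results of \cite{acz,ams}. We prove the form
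that we need.

\stat{Lemma 1}{For $0\le\rho<1$, the minimizer $y=y_\rho$ satisfies
$\limsup_{q\to1}y(q)\sqrt{1-q}>0$ and $\chi=\int_0^1y$.}

{\it Proof.} The variation $\delta y=1_{[q,1)}$ shows that
$\int_q^1(\Gamma(t)-t)\d t\ge0$. The variations $\pm y$ show that equality
holds on the support of $\d y$. Hence $\Gamma(q)=q$ on that support, and
\begin{equation}
1-\Gamma(q)\le1-q\quad\text{along a sequence }q\to1.
\label{opt}
\end{equation}

Suppose that $y(q)=o((1-q)^{-1/2})$. Then $\int_0^qy^2=o(|\ln(1-q)|)$.
Without the drift, the event $|X_q|\le\sqrt{1-q}$ has probability of order
$(1-q)^{1/2}$. By Girsanov's theorem and H\"older's inequality with
exponents $3/2$ and $3$, its true probability is at least
$(1-q)^{3/4+o(1)}$. The remaining drift after time $q$ is $o(\sqrt{1-q})$.
So on this event both signs of $X_1$ have conditional probability bounded
below, and $|L_q|$ is bounded away from $1$. This contradicts (\ref{opt}).

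For the identity, It\^o's formula gives $\Gamma'=v\E\Phi_{xx}^2$ and
$\chi=\E\Phi_{xx}(q,X_q)+\int_0^qy\,\d\Gamma$. Since $\Gamma(1^-)=1$,
\[
\int_0^1y\,\d\Gamma=\int(1-\Gamma)\,\d y=\int(1-q)\,\d y=\int_0^1y .
\]
Further, $L_1=\pm1$, so $\E|L_1-L_q|=1-\Gamma(q)$. Along the sequence
(\ref{opt}), H\"older's inequality yields
\[
\sqrt v\int_q^1\E\Phi_{xx}=\E[(L_1-L_q)(B_1-B_q)]=O((1-q)^{5/4}).
\]
Thus the nonincreasing function $\E\Phi_{xx}(q,X_q)$ tends to zero. \done

{\it Proof of Theorem 2.} The function $\Psi''$ is a positive measure
convolved with $\varphi$, and $-\varphi''\le\varphi/\rho$. Hence
$c\le1/\rho$.

For the lower bound use the time $t=v(1-q)$, and continue (\ref{pde}) with
$y=0$ for $v<t\le1$. The solution at $t=1$ is then $\Psi$. Put
$f=\Phi_{xx}$ and $Z=-tf_x-xf$. Differentiation gives
\begin{equation}
Z_t=\tfrac12Z_{xx}+y\Phi_xZ_x+3yfZ+yf(\Phi_x+2xf),\qquad Z(t,0)=0.
\end{equation}
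The last term of the equation is nonnegative for $x>0$. If we set $y=0$
for $t<\delta$, then $f$ is twice the heat kernel there and $Z=0$. The
maximum principle then gives $Z\ge0$ for $x>0$, and this inequality
survives the limit $\delta\to0$. By Lemma 1 the source term is not
identically zero. The strong maximum principle and Hopf's lemma give
$0<Z_x(1,0)=\chi(c-1)$. This argument includes $\rho=0$.

By (\ref{sandwich}), $\frac v2\int(1-q)y_\rho\le e$. So $y_\rho$ stays
bounded on $[0,\frac12]$ as $\rho\to0$. Parabolic smoothing then bounds
every derivative of $\Psi$ uniformly, and with it $\int y_\rho=\chi$. By
(\ref{stable}) and the continuity of $e$, every a.e.\ limit point of
$y_\rho$ minimizes ${\cal P}$ at $\rho=0$, and so equals $y_0$. Hence
$c(\rho)\to c(0)$.

Finally, $\d y_0$ has support $[0,1)$ \cite{chen}. Therefore $\Gamma(q)=q$
and $\E\Phi_{xx}^2=1$ throughout, and $\chi(0)=1$. One more derivative gives
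$\E\Phi_{xxx}^2=2y_0\E\Phi_{xx}^3$. The left side is $c(0)^2q+o(q)$ as
$q\to0$, so $y_0'(0)=c(0)^2/2$. \done

{\it The Gaussian model.}
Let $n$ be the number of unknown nodes. For two configurations of these
nodes write $R=\frac1n\sum s_is_i'$ and $Q=\frac1n\sum\sigma_is_is_i'$.

\stat{Lemma 2}{Let $|\kappa|\le1$. Take independent centered Gaussian
couplings of variance $v(1+\kappa\sigma_i\sigma_j)/n$, and fields of
variance $\rho$. The expected maximal energy per spin tends to $e(v,\rho)$.
The function $e$ is differentiable for $v,\rho>0$.}

{\it Proof.} Up to a constant, the couplings give the energy the covariance
$n\xi$, where $\xi=v(R^2+\kappa Q^2)/2$. By Slepian's lemma the expected
maximum is nonincreasing in $\kappa$. At $\kappa=1$ the system consists of
two independent SK models. This settles $\kappa\ge0$.

For $\kappa<0$ the model is not convex, and we use the theorem of Chen, Issa
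and Mourrat \cite{cim} for centered $\pm1$ spins. A Gaussian field is a
constant path in their enriched model. For two equal species, the theorem
says that the annealed minus the quenched pressure tends to
\[
\sup_{p_+,p_-}\left\{\frac{\beta^2}{2}\int_0^1\Big[\xi(p_+,p_-)+\rho\,\frac{p_++p_-}{2}\Big]
-\frac{I(p_+)+I(p_-)}{2}\right\}.
\]
Here $p_\pm$ are bounded nonnegative nondecreasing paths of the overlaps
$R\pm Q$, and $I$ is a convex functional that does not depend on $\xi$. For
$\kappa\le0$, replacing both paths by their mean cannot lower this
expression. So the supremum does not depend on $\kappa$. Now let
$\beta\to\infty$.

The function $e$ is convex in $(\sqrt v,\sqrt\rho)$. Equation (\ref{pde}) is
invariant under $\Phi\to\lambda\Phi(q,x/\lambda)$, $v\to\lambda^2v$,
$y\to y/\lambda$. Rescaling the minimizer thus gives a smooth upper bound
that touches $e$, and $e$ is differentiable. \done

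{\it Regularization.}
Put $\eps=1/S$. It suffices to treat a sequence $S\to\infty$ along which
$\Delta$ converges. The limit $n\to\infty$ is always taken first, and
$o(\cdot)$ refers to this order of limits. Constants $C$ do not depend on
$S$.

We make the numbers of links Poisson, and the labels of the unknown nodes
independent and uniform. This affects $O(\sqrt n)$ links and labels on
average, so it changes all maxima below by $o(n)$. Let $W_{ij}$ be $\eps$
times the weight between $i$ and $j$, minus its mean given the labels.
Given the labels,
\begin{equation}
\E W_{ij}^2=v(1+\kappa\sigma_i\sigma_j)/n,\qquad \E|W_{ij}|^3\le C\eps/n,
\label{moments}
\end{equation}
where $\kappa=(\alpha w_2^+-\gamma w_2^-)/S^2$ has a limit in $(-1,1)$. The
known nodes exert independent fields $h_i$, in the same units. The
variable $\sigma_ih_i$ is compound Poisson, with first three cumulants
$\eps\rho\Delta$, $\rho$ and $\eps\rho\tau+o(\eps)$. With
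$M=\frac1n\sum s_i$, ground states maximize
\[
H_0=\sum_{i<j}W_{ij}s_is_j+\sum_ih_is_i+\tfrac12nv\eps\Delta\,m^2
\]
subject to $M=0$. Let $F(u)=\frac1n\E\max_{M=0}(H_0+num)$, and let
$m_*=\rho\chi(\Delta-c\tau/6)$. We will prove that
\begin{equation}
F(u)-F(0)=\eps m_*u+\tfrac12\chi u^2+o(\eps^2),\qquad|u|\le\eps .
\label{goal}
\end{equation}
The maxima concentrate, by the Efron--Stein inequality. So for each $u$,
with high probability, every ground state satisfies $um\le F(u)-F(0)$ up to
an error that vanishes with $n$. Taking $u=\pm\eta'\eps$ with $\eta'$ small
deduces Theorem 1 from (\ref{goal}).

We make four changes, each of which alters $F$ by $O(\eps^3)$ as
$n\to\infty$.

{\it i)} Replace the constraint by the term $-\frac12n\Lambda M^2+ntM$,
with $|t|\le\eps^3$ and $\Lambda=\Lambda(S)$ large. The maximizer then has
small $M$, and flipping $n|M|/2$ spins costs at most $C_Sn\sqrt{|M|}$.

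{\it ii)} Replace the maximum by the free energy at inverse temperature
$\beta=\eps^{-3}$. Write $\av{\cdot}$ for the Gibbs average, and put
$\bar M=\E\av M$ and $\bar m=\E\av m$.

{\it iii)} Add to each $h_i$ an independent Gaussian of standard deviation
$\eps^3$.

{\it iv)} For each of the kernels $R_\iota=R+\iota Q$ with
$\iota\in\{0,\pm\kappa\}$, add the standard mixed $p$-spin perturbation, of
variance $O(n^{3/4})$. On average over its coefficients, it enforces the
Ghirlanda--Guerra identities for that kernel as $n\to\infty$
\cite{book,multi}.

By convexity and the concentration of the free energy, $M$ and $m$
concentrate under $\E\av{\cdot}$, on average over $t$ and $u$. We can
therefore discard a set of parameters of vanishing measure, and assume both
this concentration and the identities. We assume the same for the systems
with one or two nodes deleted. The $u$-derivative of the free energy is
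$\bar m$. So (\ref{goal}) follows by integration, once we show that along
every remaining sequence of parameters
\begin{equation}
\bar m=\eps m_*+\chi u+o(\eps).
\label{goal2}
\end{equation}
We pass to subsequences whenever needed.

{\it Smoothing by the prior information.}
For a small fixed $\delta$, the characteristic function of $h_i$ at $k$ is
at most $e^{-k^2/C}$ in modulus when $|\eps k|\le\delta$. For larger $k$ it
is at most $e^{-S^2/C-\eps^6k^2/2}$, because $P_\pm$ have densities. By
Fourier inversion, the density $p$ of $h_i$ given $\sigma_i$ converges
uniformly to $\varphi$, together with all its derivatives. Inversion also
gives the Edgeworth expansion, uniformly in $x$:
\begin{equation}
\E\tanh\beta(x+\sigma_ih_i)=\psi(x)+\eps\rho\Big[\Delta\psi'(x)+\frac\tau6\psi'''(x)\Big]+o(\eps),
\qquad\psi=\sgn*\varphi .
\label{edge}
\end{equation}
Let $\ell(x)=\beta^{-1}\ln2\cosh\beta x$.

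\stat{Lemma 3}{Let $f:\mathbb R^4\to\mathbb R$ have bounded derivatives of
orders one to three. Then
$z\mapsto\int f\big((c_a+\ell(x+z_a))_{a\le4}\big)\,p(x)\,\d x$ has
derivatives of orders one to three that are bounded uniformly in $c$, $z$,
$\beta$ and large $S$.}

{\it Proof.} We have $|\ell'|\le1$, $\ell''\ge0$ and $\int\ell''=2$. Since
$p$ is bounded, this controls all terms except
$\int\partial_af\,\ell'''(x+z_a)\,p$. Integration by parts turns that term
into $-\int\ell''(x+z_a)\,\partial_x(p\,\partial_af)$, which is bounded too.
\done

Fix the spins of one or two tagged nodes. Each restricted free energy
depends on the field $h_k$ of another node, and on the coupling $W_{ik}$ to
a tagged node, through $c_a+\ell(h_k+z_a\pm W_{ik})$. Lemma 3,
(\ref{moments}) and Lindeberg's method \cite{lind} give a {\em replacement
rule}. The couplings from the tagged nodes to the others can be replaced by
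centered Gaussians of the same variance. The cost is $O(\eps)$ in the
expectation of any function of the restricted free energies that has three
bounded derivatives.

The total free energy averaged over $h_i$ is such a function. Taylor's
formula therefore also gives, conditionally on the labels,
\begin{equation}
\E W_{ij}\av{s_is_j}=\beta\,\E W_{ij}^2\;\E\big(1-\av{s_is_j}^2\big)+O(\eps/n).
\label{ibp}
\end{equation}

For the system with the tagged nodes deleted, and a linear form
$Y(s)=\sum Y_ks_k$, define
\[
G(Y)=\beta^{-1}\ln\av{e^{\beta Y}},\qquad
A(Y)=\tfrac12[G(Y)+G(-Y)]\ge0,\qquad U(Y)=\tfrac12[G(Y)-G(-Y)].
\]
Averaging over $h_k$ shows that
\begin{equation}
\beta\,\E\big(1-\av{s_k}^2\big)\le2\max p\le C,
\label{susc}
\end{equation}
also after tilting by $Y$. If the $Y_k$ are independent centered Gaussians
of variance $O(1/n)$, Gaussian interpolation then gives $\E A(Y)\le C$.
Jensen's inequality gives $|U(Y)-\av Y|\le A(Y)$, so $\E|U(Y)|\le C$ as well.

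At fixed $S$, adding the tagged nodes changes the Gibbs measure by a
density whose positive and negative moments are bounded in $n$. The
dependence of the perturbation {\it iv)} on the tagged spins has vanishing
covariance. Since $M$ and $m$ concentrate, the mean-field terms act on a
tagged node of label $\sigma$ as the deterministic field
\[
b_\sigma=b+\sigma(u+v\eps\Delta\bar m),\qquad b=t-\Lambda\bar M .
\]
Thus, up to errors that vanish as $n\to\infty$,
\begin{equation}
\av{s_i}=\tanh\beta\big(h_i+b_{\sigma_i}+U(Y_i)\big),\qquad Y_i(s)=\sum_kW_{ik}s_k .
\label{cavity}
\end{equation}

Let $U_\sigma$ be $U(Y_i)$ for Gaussian couplings and $\sigma_i=\sigma$, and
put $\theta_\sigma(x)=\E\psi(x+U_\sigma)$. The variable $U_\sigma$ is
symmetric and tight. So $\theta_\sigma$ is odd, and
$\theta_\sigma(x)\ge\min(x,1)/C$ for $x\ge0$. The replacement rule and
(\ref{edge}) give $\bar M=\frac12[\theta_+(b)+\theta_-(b)]+O(\eps)$. If
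$|b|$ exceeded a large multiple of $\eps$, then $\bar M$ would have the sign
of $b$, contradicting $b=t-\Lambda\bar M$. Hence
\begin{equation}
b_\sigma=O(\eps),\qquad\bar m=O(\eps).
\label{crude}
\end{equation}
It remains to identify $\theta_\sigma$, and to improve the replacement error
to $o(\eps)$.

{\it The overlaps.}
Consider the system with one or two nodes deleted. As $n\to\infty$, each
array of overlaps $R_\iota$ satisfies the Ghirlanda--Guerra identities. It
is then nonnegative and ultrametric, and its law is determined by the law
$\zeta_\iota$ of one entry. It is a limit of finite Ruelle cascades with
self-overlap $1$, and averages involving Gaussian fields with this kernel
can be computed in these cascades \cite{book}. Put
$y^\iota(q)=\beta\zeta_\iota([0,q])$. The cascade recursion gives
\begin{equation}
\E\tanh\beta(x+U_\sigma)=\Phi_x(0,x),
\label{rpc}
\end{equation}
where $\Phi$ solves (\ref{pde}) with $y=y^{\kappa\sigma}$ and terminal value
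$\ell$.

\stat{Lemma 4}{As $S\to\infty$, each $y^\iota$ converges to $y_\rho$ in
$L^1$. Consequently $\theta_\sigma\to\Psi'$, with all derivatives.}

{\it Proof.} Lindeberg's method at a fixed positive temperature shows that
our maximal energies per spin differ by $o(1)$ from their Gaussian
counterparts \cite{dms,sen}. The penalty {\it i)} can only lower a maximum.
It does not change the Gaussian value $e$, because the Gaussian maximizer is
uniform on the cube by gauge invariance. By convexity, for any added term
$H'$,
\begin{equation}
\tfrac1n\E\av{H'}\le\tfrac1n\E\max(H+H')-e+o(1),
\label{tangent}
\end{equation}
where $H$ is the regularized Hamiltonian.

First let $H'$ rescale the intra-cluster couplings, the inter-cluster
couplings, or the fields, by a factor near $1$. Use Lemma 2 on the right of
(\ref{tangent}), and (\ref{ibp}) on the left. For the fields, write
$\av{s_i}=\tanh\beta(h_i+u_i)$ with $u_i$ not depending on $h_i$. Then both
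$\beta\E(1-\av{s_i}^2)$ and $\rho^{-1}\E h_i\av{s_i}$ equal
$2\E\varphi(u_i)+o(1)$. We obtain
\begin{equation}
\beta\E\av{1-R^2\mp Q^2}\to4\partial_ve,\qquad\beta\E\av{1-R}\to2\partial_\rho e .
\label{derivs}
\end{equation}
These limits hold with or without deleted nodes. In particular
$\beta\E\av{Q^2}\to0$. So along a subsequence the three functions $y^\iota$
have a common integrable a.e.\ limit $y$. Let $a\ge0$ be the mass of
$y^0(q)\d q$ that escapes to $q=1$, and let $\Phi$ and $\Psi$ now correspond
to $y$. By (\ref{stable}), (\ref{cavity})--(\ref{rpc}) and the replacement
rule, a restored node with field $h$ has mean spin tending to
$\Phi_x(0,h)$. Together with (\ref{derivs}), this gives
\begin{equation}
2\partial_ve=\int_0^1qy+a,\qquad\Psi''(0)=\int_0^1y+a .
\label{sums}
\end{equation}

We claim that ${\cal P}(y)\le e$. The scheme of \cite{ass} gives such a
bound only on average over $n$, so we use a pinning argument instead. Let
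$g\ge0$ be smooth, even and compactly supported, with $\int g\varphi=1$. In
the Gaussian model with $n/(1-\delta)$ spins, pin each spin to the sign of
its field $h$ with probability $\delta g(h)$. This can only lower the
maximum. About $n$ spins remain free. Their couplings are those of the
$n$-spin model multiplied by $\sqrt{1-\delta}$. Their fields have density
$\varphi(1-\delta g)/(1-\delta)$, and the pinned spins add an independent
Gaussian of variance $\delta v$. The maximum per spin of the free system is
therefore at most
\[
e+\delta\Big(e-\int|h|g\varphi\Big)+o(\delta).
\]

Let $V$ be the odd Lipschitz function with
$(V\varphi)'=(g-1)\varphi-\frac v2\varphi''$. The law of the new fields
agrees to first order in $\delta$ with the law of $h+\delta V(h)$, so the two
can be coupled with mean distance $o(\delta)$. Apply (\ref{tangent}) to the
$H'$ that replaces $h$ by $h+\delta V(h)$ and $W$ by $\sqrt{1-\delta}\,W$.
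The mean coupling energy per spin tends to $2v\partial_ve$. Letting
$S\to\infty$ and then $\delta\to0$ gives
\[
e-\int|h|g\varphi\ \ge\ \int\Phi_x(0,h)V\varphi-v\partial_ve
=\Psi(0)-\int\Phi(0,h)g\varphi+\frac v2\Psi''(0)-v\partial_ve .
\]
Move the support of $g$ to infinity, where $\Phi(0,h)-|h|\to\frac v2\int y$.
Substituting (\ref{sums}), we find $e\ge{\cal P}(y)$.

By uniqueness, $y=y_\rho$. Lemma 1 and (\ref{sums}) now give $a=0$, so
$y^0\to y_\rho$ in $L^1$. For the other kernels, note that
$\int_q^1y^\iota=\beta\E\min(1-R_\iota,1-q)\le2\int_q^1y^0$. The last
assertion follows from (\ref{rpc}) and convolution with $\varphi$. \done

{\it The induced coupling.}
Tag two nodes $i$ and $j$, and omit $h_i$, $h_j$ and $W_{ij}$. Their
restricted free energy is ${\rm const}+a_1s_i+a_2s_j+rs_is_j$, where
\begin{equation}
r=\tfrac12\big[A(Y_i+Y_j)-A(Y_i-Y_j)\big]
\end{equation}
is the coupling induced by the rest of the graph. At zero temperature, the
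third derivative in Lindeberg's expansion jumps at $r=0$. A single frozen
state would sit exactly on this jump. The next lemma shows that the
hierarchy of low-lying states keeps $r$ away from it.

\stat{Lemma 5}{For Gaussian $Y_i,Y_j$ and any labels $\sigma_i,\sigma_j$,
$\ \lim_{\eta\to0}\limsup_{S\to\infty}\limsup_{n\to\infty}\PP(|r|<\eta)=0$.}

{\it Proof.} The field $Y=Y_i+Y_j$ has covariance $2vR_\iota$, where
$\iota=\kappa(\sigma_i+\sigma_j)/2$. Draw $s^+$ and $s^-$ independently from
the Gibbs measures tilted by $Y$ and by $-Y$.

{\it Small $r$ forces $s^+$ and $s^-$ to be close.} Write $Y=X+X'$, where
$X$ has independent coordinates of variance $\nu/n$, with
$\nu=2v(1-|\kappa|)$, and $X$ is independent of $(X',Y_i-Y_j)$. Let $f$ be the
truncation to $[-\eta,\eta]$. Gaussian integration by parts gives, with $A$
evaluated at $Y$,
\[
\E[f(r)\,X\cdot\nabla A]=\frac\nu n\E\Big[\tfrac12f'(r)|\nabla A|^2+f(r)\nabla^2A\Big],
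\qquad\E[X\cdot\nabla A]=\frac\nu n\E\nabla^2A .
\]
Since $A$ is convex, $\nabla^2A\ge0$, and $X\cdot\nabla A$ lies between
$A(Y)-A(Y-X)$ and $A(Y+X)-A(Y)$. So $\E|X\cdot\nabla A|\le C$, and
\[
\tfrac1n\E\big[|\nabla A|^2;\,|r|<\eta\big]\le C\eta .
\]
Here $2\nabla A=\av{s^+}-\av{s^-}$. Using (\ref{susc}) and
$1-R_\iota\le2(1-R)$, we obtain for each $q<1$
\begin{equation}
\PP(|r|<\eta)\le\frac{C(\eta+1/\beta)}{1-q}+\PP\big(R_\iota(s^+,s^-)>q\big).
\label{step1}
\end{equation}

{\it Closeness forces $A(Y)$ to be small.} We compute the last probability
in the cascade, choosing all levels to be continuity points. Split
$Y=Y'+Y''$, with covariances $2v\min(R_\iota,q)$ and $2v(R_\iota-q)_+$. Two
states of overlap above $q$ have the same $Y'$. So, given the fields, the
probability is at most $e^{2\beta[A(Y'')-A(Y)]}$. The cascade recursion gives
$\E A(Y'')=v\int_q^1y^\iota$. Hence, for $x>0$,
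\begin{equation}
\PP\big(R_\iota(s^+,s^-)>q\big)\le\PP(A(Y)\le2x)+\frac1x\int_q^1y^\iota+e^{-2\beta x}.
\label{step2}
\end{equation}

{\it $A(Y)$ is rarely small.} By Lemma 1 there are $c_1>0$ and an infinite
sequence $q_0<q_1<\dots<1$ such that
\[
\lambda_l:=y_\rho(q_l)-y_\rho(q_{l-1})\ge c_1/\sqrt{1-q_l}.
\]
Draw $s^0$ from the untilted Gibbs measure. Let $e^{-\beta g_l}$ be the
weight of the shell $\{s:q_{l-1}<R_\iota(s,s^0)\le q_l\}$. By the
Ghirlanda--Guerra identities, the overlaps of further replicas with $s^0$
follow a P\'olya urn. So this weight has the law ${\rm Beta}(z,1-z)$, where
$z=\zeta_\iota((q_{l-1},q_l])$. By Lemma 4, $\beta z\to\lambda_l$. Therefore
$g_l$ tends in law to an exponential variable of rate $\lambda_l$.

Fix $k$ and $D$. By Markov's inequality, outside an event of probability
$2e^{-c_1D}+o(1)$, at least half of the indices $l\le k$ satisfy
$g_l\le D\sqrt{1-q_l}$. Draw $s^l$ from the $l$-th shell, and put $g_0=0$.
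Markov's inequality also gives
$G(\pm Y)\ge\pm Y(s^l)-g_l-\beta^{-1/2}$ for all $0\le l\le k$, with
probability $1-o(1)$. On this event
\[
2A(Y)\ge|Y(s^l)-Y(s^0)|-g_l-2\beta^{-1/2}.
\]
By ultrametricity, each $s^l$ with $l\ge1$ has overlap at most $q_l$ with all
the other sampled states. So the variables $Y(s^l)-Y(s^0)$ contain Gaussian
summands of variances $2v(1-q_l)$, which are independent of each other and of
the rest. Conditionally on the rest, each event
$|Y(s^l)-Y(s^0)|\ge(D+1)\sqrt{1-q_l}$ has probability at least some
$\pi_D>0$. With $x=\sqrt{1-q_k}/8$, it follows that
\begin{equation}
\PP(A(Y)\le2x)\le2e^{-c_1D}+(1-\pi_D)^{k/2}+o(1).
\label{step3}
\end{equation}

Combine (\ref{step1})--(\ref{step3}) and use Lemma 4. After $S\to\infty$,
let $\eta\to0$, $q\to1$, $k\to\infty$ and $D\to\infty$, in this order. \done

{\it Proof of Theorem 1.}
Condition on the label of $i$, and replace the couplings $W_{ij}$ by
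Gaussians one at a time. At step $j$, condition also on $\sigma_j$. After
averaging over $h_i$ and $h_j$, the mean spin of $i$ is
$\partial_{a_1}T(a_1,a_2,r+W_{ij})$, where
\[
T(a_1,a_2,r)=\beta^{-1}\E\ln\sum_{s,s'=\pm1}e^{\beta[(a_1+h_i)s+(a_2+h_j)s'+rss']}.
\]
The first two orders of the Taylor expansion cancel in the replacement. The
third is governed by $\partial_{a_1}\partial_r^3T$, which is bounded by
Lemma 3.

At $\beta=\infty$ and $r>0$, comparing the four energies gives
\[
\partial_rT=1-2\PP(a_1+h_i>r)\,\PP(a_2+h_j<-r)-2\PP(a_1+h_i<-r)\,\PP(a_2+h_j>r).
\]
The case $r<0$ follows by reversing $s'$. A logarithm of a sum of
exponentials is, up to a constant, an expected maximum with added Gumbel
variables. So finite $\beta$ only averages $T$ over shifts of order
$1/\beta$. Consequently $\partial_{a_1}\partial_r^3T$ converges, uniformly on
each set $|r|\ge\eta$, to the function ${\cal K}(a_1,a_2,r)$ obtained with
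$\beta=\infty$ and fields of density $\varphi$. This function has bounded
derivatives on either side of $r=0$. Reversing $s'$ shows that
\begin{equation}
{\cal K}(a_1,-a_2,-r)=-{\cal K}(a_1,a_2,r).
\label{odd}
\end{equation}

Let ${\cal K}_\eta$ be ${\cal K}$ times a smooth even function of $r$ that
vanishes for $|r|\le\eta$ and equals one for $|r|\ge2\eta$. Apart from
multiple links, which are negligible, $|W_{ij}|\le C\eps$. By
(\ref{moments}), the total replacement error is at most
\begin{equation}
C\eps\max_{j,\sigma_j}\Big\{\big|\E{\cal K}_\eta(a_1,a_2,r)\big|+\PP(|r|\le2\eta)+o(1)\Big\}.
\label{error}
\end{equation}
For fixed $\eta$, the replacement rule lets us make both $Y_i$ and $Y_j$
Gaussian inside the braces, at a cost $o(1)$. For the probability we use a
smooth majorant supported in $|r|<3\eta$. The reflection $Y_j\to-Y_j$ then
preserves the law. By (\ref{crude}), it sends $(a_1,a_2,r)$ to
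$(a_1,-a_2+O(\eps),-r)$. So the first term is $o(1)$ by (\ref{odd}). The
second is arbitrarily small by Lemma 5. Thus (\ref{error}) is $o(\eps)$.

We may now use $U_\sigma$ in (\ref{cavity}). From (\ref{edge}),
\[
\E[\sigma_i\av{s_i}\,|\,\sigma_i=\sigma]
=\Big(\theta_\sigma+\eps\rho\Delta\,\theta_\sigma'+\frac{\eps\rho\tau}{6}\,\theta_\sigma'''\Big)(\sigma b_\sigma)+o(\eps).
\]
We have $\theta_\sigma(0)=0$. By Lemma 4, $\theta_\sigma'(0)\to\chi$ and
$\theta_\sigma'''(0)\to-c\chi$. By (\ref{crude}), the right side therefore
equals $\chi(\sigma b+u)+\eps m_*+o(\eps)$. The unknown field $b$ cancels on
averaging over $\sigma$. This proves (\ref{goal2}), and with it the theorem.
\done

{\it Discussion.}
The densities of $P_\pm$ were used only to bound the characteristic
function of $h_i$ at high frequencies. For the constant weights $J$ and $K$
of \cite{avg}, one can break ties by adding to each node an independent
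Gaussian field of standard deviation $\ln S$, in the original units. This is
negligible beside the typical field $S$, and it supplies the required
decay. With that modification, the same proof gives exactly (\ref{rule}).

Equation (\ref{rule}) has a simple reading. Each side loses $c/6$ of one of
its own links, which is the larger loss for the side with heavier links.
Hence for $K>J$ the threshold lies below the balance of weights, and for
$K<J$ it lies above, as predicted in \cite{avg}. When $\rho\to1$, a node
follows the weighted majority of its known neighbors. The shift $\tau/6$ is
then the classical difference between the mean and the median of a skewed
sum \cite{haldane}. For $\rho<1$ the node can also rearrange the glassy
state around it, and this multiplies the shift by $c>1$. As $\rho\to0$, the
magnetization vanishes but the shift does not. It is then fixed by the slope
of the SK order parameter at the origin.

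In (\ref{rule}) each kind of link has its own score. This fails for general
weights. Call a connectivity together with a weight law a {\em link type}.
Say that one type {\em beats} another if $m>0$ with high probability when
the first is used inside the clusters and the second across.

\stat{Corollary}{For each $0<\rho<1$ there are three link types, of large
connectivity, that beat one another cyclically.}

{\it Proof.} Take $P_1=\delta_1$, $P_2=\delta_2$ and
$P_3=\frac34\delta_1+\frac14\delta_3$. For the ordered pairs $(2,1)$, $(3,2)$
and $(1,3)$, the values of $\tau$ are $1$, $\frac14$ and $-\frac43$. Their sum
is $-\frac1{12}$, and it stays negative when the laws are slightly smoothed.
The connectivities can be chosen arbitrarily large, with any three
prescribed values of $\Delta$ that sum to zero. Choose these values so that
the three numbers $\Delta-c\tau/6$ are equal. They are then positive, and
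Theorem 1 applies. \done

Link types thus behave like intransitive dice \cite{dice}. No score of a
link type, additive or otherwise, reproduces the semi-supervised
definition.

{\it In conclusion}, we have found the leading magnetization of the exact
semi-supervised minimum bisection near the balance of weights, at large
connectivity. Prior information does define communities differently from
the cumulative weight, by an amount that depends on replica symmetry
breaking. Our proof does not cover small connectivities, the limit
$\rho\to0$ at fixed connectivity, or constant weights without the
tie-breaking field. In particular, it does not test the numerical
thresholds tabulated in \cite{avg} for $\gamma=1$. It would also be
interesting to know whether $c(\rho)$ is monotone, as the trend in those
tables suggests.

\end{document}
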